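# OPTIMAL PREDICTION OF SCHRÖDINGER WAVES AND THE KAKEYA CONJECTURE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the prediction of a solution of the free Schrödinger equation in $R^n$ from inaccurate values on an earlier time interval. Both the data error and the prediction error are measured in $L^p$. For each $0<p<2$ we prove that, for solutions of frequency at most $\lambda$, the error is amplified by only $\lambda^{o(1)}$ if and only if the Kakeya conjecture, for lower Minkowski dimension, holds in $R^{n+1}$. For $1\le p<\infty$, the best linear algorithms are shown to be governed by the local smoothing inequality.

In particular, when $n=1,2$ and $p=1$, the least error on a Sobolev ball of order $s>0$, with data error $\epsilon$, is $\epsilon^{1-o(1)}$. The least error of a linear algorithm has order $\epsilon^{s/(s+n)}$. In every dimension, nonlinear algorithms are better by a power of $\epsilon$ when $1\le p<2(n+2)/(n+4)$.

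## Section 1. Introduction

Let $I$ and $N$ be linear operators from a linear space $X$ into normed spaces $Y$ and $Z$, and let $K$ be a convex balanced subset of $X$. We wish to compute $Nf$ for an unknown $f\in K$, having at our disposal only some $y\in Y$ within distance $\epsilon$ of $If$. An algorithm is a mapping $A:Y\to Z$, and its error is

$$E(A,\epsilon)=\sup\{\|Nf-Ay\| : f\in K,\ y\in Y,\ \|If-y\|\le\epsilon\}.\tag{1.1}$$

We will compare the quantities

$$E(\epsilon)=\inf_A E(A,\epsilon),\qquad E_{lin}(\epsilon)=\inf_{A\ \text{linear}}E(A,\epsilon).\tag{1.2}$$

Micchelli [14], extending a theorem of Smolyak to inaccurate data, proved under a finiteness assumption that they are equal when $N$ is a real functional. He applied this point by point to function-valued $N$, and illustrated the theory by a prediction problem of Wiener. Equality also holds in the Hilbert space setting [13]. For general operators it fails [8], [22].

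We ask what happens in Wiener's problem when the signal is a wave and all errors are measured in the same space $L^p$. Let $u$ solve $i\partial_tu+\frac12\Delta u=0$ in $R^n\times R$. We observe $u$ during a time interval $J$ in the past, with error $\epsilon$ in $L^p(R^n\times J)$, and we predict $f=u(\cdot,0)$ in $L^p(R^n)$.

The answer depends on Besicovitch sets, that is, compact sets which contain a unit segment in every direction. By the *Kakeya conjecture in $R^{n+1}$* we mean the assertion that every Besicovitch set in $R^{n+1}$ has lower Minkowski dimension $n+1$. We will prove that, for any fixed $0<p<2$, this conjecture is equivalent to the inequalities

$$\|u(\cdot,0)\|_{L^p(R^n)}\le C_\delta\,\lambda^\delta\,\|u\|_{L^p(R^n\times J)},\qquad \delta>0,\tag{1.3}$$

for Schwartz solutions with frequencies $|\xi|\le\lambda$. Hence (1.3) is true for $n=1$, by the theorem of Davies [9], and for $n=2$, by that of Wang and Zahl [21]; see also [12]. The factor $\lambda^\delta$ cannot be omitted.

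We will also show that the best linear algorithm loses, up to constants, the best constant in the local smoothing inequality with the conjugate exponent. For $p=1$ this is $\lambda^n$. Thus, when $n=1,2$, prediction in $L^1$ loses arbitrarily little smoothness, although every linear method loses $n$ derivatives.

Beginning with Fefferman [10], many inequalities for oscillatory integrals have been shown to imply Kakeya estimates; cf. [2], [5], [19]. In the opposite direction, Bourgain [2] obtained partial restriction estimates from Kakeya estimates, Bennett, Carbery and Tao [1] proved an equivalence for the multilinear problems, and Wang and Wu [20] derived the restriction conjecture from a stronger geometric conjecture. The point of (1.3) is that the Kakeya conjecture for sets is itself both necessary and sufficient.

## Section 2. Optimal Predictors

Fix $T>0$, and put $J=[-T-1,-T]$, $J^*=[-T-1,0]$ and $S_t=e^{it\Delta/2}$. For $\lambda\ge1$, let $X_\lambda$ consist of the complex Schwartz functions $f$ such that $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ vanishes for $|\xi|>\lambda$. We take

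$$X=\bigcup_\lambda X_\lambda,\quad Y=L^p(R^n\times J),\quad Z=L^p(R^n),\quad If(x,t)=S_tf(x),\quad Nf=f.$$

The amplification of the error is measured by

$$\Lambda_p(\lambda)=\sup_{0\ne f\in X_\lambda}\frac{\|f\|_p}{\|If\|_p},\qquad \gamma(p)=\limsup_{\lambda\to\infty}\frac{\log\Lambda_p(\lambda)}{\log\lambda}.\tag{2.1}$$

Define $\beta$ by requiring that $n+1-\beta$ be the infimum of the lower Minkowski dimensions of Besicovitch sets $\Gamma\subset R^{n+1}$. In terms of the $\rho$-neighborhood $\Gamma_\rho$,

$$\beta=\sup_\Gamma\ \limsup_{\rho\to0}\frac{\log|\Gamma_\rho|}{\log\rho}.\tag{2.2}$$

The Kakeya conjecture states that $\beta=0$.

The constants in $\lesssim$ and $\asymp$ may depend on $n,p,T$, on the smoothness $s$, and on an arbitrary $\delta>0$ when it appears. They never depend on $\lambda$ or $\epsilon$.

### The amplification of the error

**Theorem 2.1.** *If $n\ge1$ and $0<p<2$, then*

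$$\Big(\frac1p-\frac12\Big)\beta\ \le\ \gamma(p)\ \le\ \min\Big\{\frac{(n+4)\beta}{p^2},\ n\Big(\frac1p-\frac12\Big)\Big\}.\tag{2.3}$$

*Hence (1.3) holds if and only if the Kakeya conjecture holds in $R^{n+1}$. In every dimension, $\Lambda_p(\lambda)\to\infty$ as $\lambda\to\infty$.*

The proof requires four lemmas and the decoupling theorem of Bourgain and Demeter [4], which we state in its usual form for boundedly overlapping caps.

**Theorem A.** *Let $r=2(n+2)/n$ and $L\ge1$, and fix $C\ge1$. Let $\alpha$ range over the cubes of a grid of mesh $L^{-1/2}$ which meet $[-1,1]^n$. Suppose that $h_\alpha\in L^r(R^{n+1})$ has Fourier transform supported in*

$$\{(\xi,\tau):\ \operatorname{dist}(\xi,\alpha)\le CL^{-1/2},\ \big|\tau+|\xi|^2/2\big|\le C/L\}.$$

*Then, for every $\delta>0$,*

$$\Big\|\sum_\alpha h_\alpha\Big\|_r\lesssim L^\delta\Big(\sum_\alpha\|h_\alpha\|_r^2\Big)^{1/2}.$$

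Until Theorem 2.1 is proved, $r$ has this value, $q=p/2<1$, and $d$ is a fixed integer with $dq>n$.

### Wave packets

Choose $\phi$ so that $\hat\phi$ is smooth, nonnegative, supported in $[-1,1]^n$, and satisfies $\sum_{k\in\mathbb Z^n}\hat\phi(\xi-k)^2=1$. We identify $\ell=(m,k)\in\mathbb Z^n\times\mathbb Z^n$ with the line $\ell(t)=m+tk$ of velocity $k$, and set

$$\phi_\ell(x)=e^{ik\cdot(x-m)}\phi(x-m),\qquad W_\ell(x,t)=(1+|x-\ell(t)|)^{-d}.$$

The Galilean identity

$$S_t(e^{iv\cdot x}g)(x)=e^{iv\cdot x-it|v|^2/2}(S_tg)(x-tv)\tag{2.4}$$

and integration by parts give, for every integer $j\ge0$,

$$|S_t\phi_\ell(x)|\le C_j(1+|t|)^j(1+|x-\ell(t)|)^{-j}.\tag{2.5}$$

Let $\mathcal L_\lambda$ be the set of lines with $|k|\le\lambda+\sqrt n$. Expanding $\hat f(\xi)\hat\phi(\xi-k)$ in a Fourier series on $k+[-\pi,\pi]^n$, we obtain for $f\in X_\lambda$

$$f=\sum_{\ell\in\mathcal L_\lambda}a_\ell\phi_\ell,\qquad a_\ell=\langle f,\phi_\ell\rangle.\tag{2.6}$$

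More generally, we call a nonzero family $(a_\ell)$ *admissible* if it involves finitely many velocities and decreases faster than every power of $|m|$. We associate with it the functions

$$u(x,t)=\sum a_\ell S_t\phi_\ell(x),\qquad F(x,t)=\sum|a_\ell|^2W_\ell(x,t).$$

A positive function $G$ on $R^n$ is *moderate* if $G(x)\le(1+|x-y|)^dG(y)$ for all $x,y$. Each $W_\ell(\cdot,t)$ is moderate. Sums and suprema of moderate functions are moderate whenever they are finite.

**Lemma 2.1.** *Let $(a_\ell)$ be admissible, $t\in J^*$, and $G$ moderate. Then*

$$\int F(x,t)G(x)^{q-1}dx\asymp\sum|a_\ell|^2G(\ell(t))^{q-1},\tag{2.7}$$

$$\int|u(x,t)|^pdx\lesssim\int F(x,t)^qdx.\tag{2.8}$$

*If the coefficients are those of (2.6), then also*

$$\int F(x,t)G(x)^{q-1}dx\lesssim\int|u(x,t)|^2G(x)^{q-1}dx.\tag{2.9}$$

**Proof.** The numbers $G(x)^{q-1}$ and $G(\ell(t))^{q-1}$ differ by a factor of at most $(1+|x-\ell(t)|)^{d(1-q)}$. Since $dq>n$, termwise integration gives (2.7).

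For $y\in\mathbb Z^n$, let $Q_y=y+[0,1)^n$ and $\omega_y(x)=(1+|x-y|^2)^d$. There is exactly one line of each velocity with $\ell(t)\in Q_y$. For these lines the functions $\omega_yS_t\phi_\ell$ have bounded $L^2$ norms, by (2.5). Since $\omega_y$ is a polynomial, their Fourier transforms are supported in the boundedly overlapping cubes $k+[-1,1]^n$. They therefore satisfy Bessel's inequality, and its dual, with a uniform constant.

Let $u_y$ be the part of $u(\cdot,t)$ belonging to these lines, and let $b_y^2$ be the corresponding sum of $|a_\ell|^2$. Then $\|\omega_yu_y\|_2\lesssim b_y$, so that

$$\|u(\cdot,t)\|_{L^p(Q_z)}\le\|u(\cdot,t)\|_{L^2(Q_z)}\lesssim\sum_yb_y(1+|z-y|)^{-2d}\lesssim F(z,t)^{1/2}.$$

Summing the $p$-th powers over $z\in\mathbb Z^n$ proves (2.8).

In the case (2.6) we have $a_\ell=\langle u(\cdot,t)/\omega_y,\ \omega_yS_t\phi_\ell\rangle$. Hence $b_y^2\lesssim\int|u(x,t)|^2\omega_y(x)^{-2}dx$. We multiply by $G(y)^{q-1}$ and sum over $y$. Since $\sum_yG(y)^{q-1}\omega_y(x)^{-2}\lesssim G(x)^{q-1}$, (2.9) follows from (2.7). ∎

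The next lemma is a form of the refined decoupling inequality of Guth, Iosevich, Ou and Wang [11], which was also observed by Du and Zhang. For other weighted forms see [6], [7]. We adapt the induction of [11] to the weights we need.

**Lemma 2.2.** *Let $(a_\ell)$ be admissible, with velocities in a cube of side $L\ge1$. Let $\nu_\ell>0$ and $V=\inf\{\nu_\ell/W_\ell:a_\ell\ne0\}$. Then*

$$\int_J\!\int|u|^rF^{1-r/2}V\,dx\,dt\lesssim L^\delta\sum|a_\ell|^2\nu_\ell.\tag{2.10}$$

**Proof.** Only lines with $a_\ell\ne0$ will be considered. Put $g_\ell=|S_t\phi_\ell|/W_\ell$. By (2.5) we can fix $w(t)=(1+|t|)^{-C}$ so that $\int_{R^{n+1}}g_\ell^rw\lesssim1$. Let $D(L)$ be the least constant such that

$$\int_{R^{n+1}}|u|^rF^{1-r/2}Vw\le D(L)\sum|a_\ell|^2\nu_\ell$$

for all data as in the lemma.

We have $\sum W_\ell\lesssim L^n$. The inequalities of Cauchy and Hölder give

$$|u|^r\lesssim L^{nr/2}\Big(\sum|a_\ell|^2W_\ell g_\ell^2\Big)^{r/2}\le L^{nr/2}F^{r/2-1}\sum|a_\ell|^2W_\ell g_\ell^r.$$

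As $VW_\ell\le\nu_\ell$, it follows that $D(L)\lesssim L^{nr/2}$.

We next show that

$$D(L)\lesssim L^\delta D(L^{1/2}).\tag{2.11}$$

By (2.4) we may suppose that the velocities lie in $[-L,L]^n$. Divide them among the cubes $\alpha$ of a grid of mesh $L^{1/2}$, and form $u_\alpha,F_\alpha,V_\alpha$ for each nonempty part. Then $u=\sum u_\alpha$, $F=\sum F_\alpha$ and $V\le V_\alpha$.

Tile $R^{n+1}$ by boxes $Q=z_Q+[0,1)^n\times[0,1/L)$, where $z_Q=(x_Q,t_Q)$. Take a Schwartz function $\psi$ with compactly supported Fourier transform and $|\psi|\ge1$ on $[0,1]^{n+1}$. Set $\psi_Q(x,t)=\psi(x-x_Q,L(t-t_Q))$.

On the Fourier support of $\psi_Qu_\alpha$ we have $\operatorname{dist}(\xi,\alpha)\lesssim1$ and $\big|\tau+|\xi|^2/2\big|\lesssim L$. Theorem A applies after dividing $\xi$ by $L$ and $\tau$ by $L^2$. Together with Hölder's inequality it yields

$$\int_Q|u|^r\lesssim L^\delta\Big(\sum_\alpha\|\psi_Qu_\alpha\|_r^2\Big)^{r/2}\le L^\delta F(z_Q)^{r/2-1}\sum_\alpha F_\alpha(z_Q)^{1-r/2}\|\psi_Qu_\alpha\|_r^r.$$

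Let $e_Q=1+|x-x_Q|+L|t-t_Q|$. Between $z_Q$ and $(x,t)$, each of $F,F_\alpha,V,w$ changes by a factor of at most $Ce_Q^C$. Also, $\sum_Q|\psi_Q|^re_Q^{C}\lesssim1$ for every fixed $C$. We multiply the last display by $(F^{1-r/2}Vw)(z_Q)$ and sum over $Q$, obtaining

$$\int|u|^rF^{1-r/2}Vw\lesssim L^\delta\sum_\alpha\int|u_\alpha|^rF_\alpha^{1-r/2}V_\alpha w.$$

This proves (2.11). After $j$ iterations, $D(L)\le C_{j,\delta}L^{2\delta+nr2^{-j-1}}$. Since $j$ and $\delta$ are arbitrary, and $w\asymp1$ on $J$, the lemma follows. ∎

### Unions of tubes

The *tube* about a line $x=b+tk$, over a given time interval, is the set where $|x-b-tk|\le1$. We will use three elementary facts.

(a) Replacing the radius $1$ by $a\ge1$ multiplies the volume of a union of tubes by at most $Ca^n$. This follows from the Vitali covering lemma in each time slice. In particular, moving each line by $O(1)$ changes the volume by a bounded factor.

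(b) Suppose that the velocities are $O(L)$ and that all times considered are bounded. Group the lines according to the cube of a grid of mesh $L$ in which they lie at a fixed time. Then the unions of tubes belonging to the different groups have bounded overlap.

(c) Let $J_0$ be an interval whose length and distance from a time $\tau$ are both comparable to $1$. Write $\{1/(t-\tau):t\in J_0\}=[t_0,t_0+h]$. The projective map

$$(x,t)\mapsto\frac1h\Big(\frac{x}{t-\tau},\ \frac1{t-\tau}-t_0\Big)\tag{2.12}$$

takes $R^n\times J_0$ onto $R^n\times[0,1]$. It changes volumes, and distances within time slices, by bounded factors. It takes the line $x=y+(t-\tau)k$ to the line $x=(k+t_0y)/h+ty$. This exchange of positions and directions is the familiar link between Nikodym and Besicovitch sets, cf. [19].

For a positive integer $L$, write $[L]=\{0,\dots,L-1\}^n$ and define

$$\kappa(L)=L^{-n}\inf_{(b_k)}\Big|\bigcup_{k\in[L]}\{(x,t):0\le t\le1,\ |x-b_k-tk|\le1\}\Big|.$$

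By translating the groups in (b), we may require $b_k\in[0,L)^n$ at the cost of a constant factor.

**Lemma 2.3.** *We have $\kappa(L)\to0$, and*

$$\beta=\limsup_{L\to\infty}\frac{\log(1/\kappa(L))}{\log L}.$$

**Proof.** Call the upper limit $\beta_0$. It is nonnegative, since $\kappa(L)\lesssim1$.

Let $\Gamma$ be a Besicovitch set and $h=1/(2\sqrt{n+1})$. For each $k\in[L]$, the set $\Gamma$ contains a segment of direction $(k/L,1)$ which crosses one of the slabs $jh\le t\le(j+1)h$. Translate all these slabs to $0\le t\le h$, and then multiply $x$ by $L/h$ and $t$ by $1/h$. This gives $\kappa(L)\le h^{-n-1}|\Gamma_{h/L}|$. Hence $\beta\le\beta_0$. Taking $\Gamma$ of measure zero, we also find that $\kappa(L)\to0$.

Conversely, let $0<\beta'<\beta_0$. Choose integers $L_j\ge2$ and configurations $b^j_k\in[0,L_j)^n$ of volume $O(L_j^{n-\beta'})$, with $\log(L_1\cdots L_{j-1})/\log L_j\to0$. Put $\rho_j=(L_1\cdots L_j)^{-1}$. Let $\Gamma$ be the union of the segments

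$$x=\sum_{j\ge1}\rho_j(b^j_{k_j}+tk_j),\qquad \tfrac14\le t\le\tfrac34,\qquad k_j\in[L_j].$$

This set is compact, and the velocities of its segments fill $[0,1]^n$. The terms after the $j$-th have sum $O(\rho_j)$. For each choice of $k_1,\dots,k_{j-1}$, the $j$-th partial sums form a sheared and translated copy of the $j$-th configuration, contracted by $\rho_j$ in $x$. Thus, by (a),

$$|\Gamma_{\rho_j}|\lesssim\rho_{j-1}^{-n}\rho_j^nL_j^{n-\beta'}=L_j^{-\beta'}=\rho_j^{\beta'-o(1)}.$$

Finitely many rotations of $2\Gamma$ form a Besicovitch set. Hence $\beta\ge\beta'$. ∎

**Lemma 2.4.** *Let $\tau\in J^*$. Suppose that $M$ lines of $\mathcal L_\lambda$ lie, at time $\tau$, in distinct cubes $Q_y$. Then the union of their tubes over $J$ has volume $\gtrsim\lambda^{-\beta-\delta}M$.*

**Proof.** Put $L=\lceil\lambda\rceil$. By (a), (b) and a translation, it suffices to treat lines $x=y+(t-\tau)k_y$, where $y$ runs through a set $U\subset[L]$ of $M$ points.

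Either the first or the last quarter of $J$ has distance at least $1/4$ from $\tau$. We apply (2.12) on that quarter, and obtain tubes over $[0,1]$ whose set of velocities is $U$. Let $v$ be the volume of their union.

A translate of $U$ by a uniformly random integer vector in $(-L,L)^n$ contains a given point of $[L]$ with probability at least $M/(2L)^n$. Therefore $O(L^nM^{-1}\log2L)$ translates cover $[L]$. Translating all velocities by the same vector is a shear, and preserves volume. It follows that

$$L^n\kappa(L)\lesssim L^nM^{-1}(\log2L)\,v.$$

Lemma 2.3 completes the proof. ∎

### Proof of Theorem 2.1

We use two instances of Hölder's inequality. For any positive $H$,

$$\int F^q\le\Big(\int FH^{q-1}\Big)^q\Big(\int H^q\Big)^{1-q},\tag{2.13}$$

and, with $\theta=(r-2)/(r-p)$,

$$\int|u|^2H^{q-1}\le\Big(\int|u|^p\Big)^\theta\Big(\int|u|^rH^{q-r/2}\Big)^{1-\theta}.\tag{2.14}$$

For constant $H$, (2.14) is the extrapolation used for $\Lambda(p)$ sets [18]. Our task is to construct an $H$ which is large along the whole of each line, but for which $\int H^q$ is not much larger than $\int F^q$. Double integrals below are over $R^n\times J$.

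*The first upper bound.* Let $0\ne f\in X_\lambda$, with the coefficients (2.6), so that $u=If$ on $R^n\times J$. Put $P=\iint F^q$, which is finite and positive. For $\ell\in\mathcal L_\lambda$, define $\mu_\ell$ by

$$\mu_\ell^{q-1}=\int_JF(\ell(t),t)^{q-1}dt.$$

Then $0<\mu_\ell\le\sup F$. Applying (2.7) to $F(\cdot,t)$ gives

$$\sum|a_\ell|^2\mu_\ell^{q-1}\asymp P.\tag{2.15}$$

Set

$$G=\sup_{\ell\in\mathcal L_\lambda}\mu_\ell W_\ell,\qquad H=F+G,\qquad\eta=c\lambda^{-\beta-\delta},$$

where $0<c<1$ is a small constant. We claim that

$$\int G(x,\tau)^qdx\lesssim\eta^{-1/(1-q)}P,\qquad\tau\in J^*.\tag{2.16}$$

Let $\mu_y^*=\max\{\mu_\ell:\ell(\tau)\in Q_y\}$. As $dq>n$, the integral in (2.16) is at most $C\sum_y(\mu_y^*)^q$.

Suppose that $\mu_\ell>\zeta>0$. By Chebyshev's inequality, the times $t\in J$ at which $F(\ell(t),t)\le\eta^{1/(1-q)}\zeta$ have measure at most $\eta$. Since $F(\cdot,t)$ is moderate, the tube of $\ell$ is contained, except for a part of volume $C\eta$, in

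$$\Omega_\zeta=\{(x,t)\in R^n\times J:\ F(x,t)>2^{-d}\eta^{1/(1-q)}\zeta\}.$$

Take any $M$ points $y$ with $\mu_y^*>\zeta$, and a maximizing line for each. Lemma 2.4 gives

$$c'\lambda^{-\beta-\delta}M\le|\Omega_\zeta|+C\eta M.$$

For $c$ small enough the last term can be absorbed. Therefore

$$\#\{y:\mu_y^*>\zeta\}\lesssim\eta^{-1}|\Omega_\zeta|.$$

Integrating against $q\zeta^{q-1}d\zeta$, we find $\sum(\mu_y^*)^q\lesssim\eta^{-1-q/(1-q)}P$. This proves (2.16).

We first use (2.16) at $\tau=0$. Since $G(\ell(0),0)\ge\mu_\ell$, (2.7) and (2.15) show that $\int F(x,0)G(x,0)^{q-1}dx\lesssim P$. Hence, by (2.8) and (2.13),

$$\|f\|_p^p\lesssim\int F(x,0)^qdx\lesssim\eta^{-1}P.\tag{2.17}$$

Next we integrate (2.16) over $\tau\in J$, obtaining $\iint H^q\lesssim\eta^{-1/(1-q)}P$. By (2.9) and (2.13),

$$\iint|u|^2H^{q-1}\gtrsim\iint FH^{q-1}\gtrsim\eta^{1/q}P.\tag{2.18}$$

Finally, $H\ge F$, and for every $\ell\in\mathcal L_\lambda$,

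$$H^{q-1}\le(\mu_\ell W_\ell)^{q-1}\le\mu_\ell^{q-1}/W_\ell.$$

Lemma 2.2 with $\nu_\ell=\mu_\ell^{q-1}$, together with (2.15), gives

$$\iint|u|^rH^{q-r/2}\le\iint|u|^rF^{1-r/2}V\lesssim\lambda^\delta P.\tag{2.19}$$

Substituting (2.18) and (2.19) into (2.14), we conclude that

$$P\lesssim\eta^{-1/(q\theta)}\lambda^{\delta/\theta}\|If\|_p^p.\tag{2.20}$$

Since $\delta$ is arbitrary, (2.17) and (2.20) imply $p\gamma(p)\le\beta(1+1/(q\theta))$. But $1/\theta\le r/(r-2)=(n+2)/2$ and $1\le2/p$. Thus $\gamma(p)\le(n+4)\beta/p^2$.

*The second upper bound.* For the same $f$, take instead

$$H(x)=\sum_{\ell=(m,k)}|a_\ell|^2(1+|x-m|/\lambda)^{-d},\qquad P_1=\sum|a_\ell|^2H(m)^{q-1}.$$

The function $H$ is moderate, and the proof of (2.7), dilated by $\lambda$, gives $\int H^q\asymp\lambda^nP_1$.

For $t\in J^*$ we have $|\ell(t)-m|\lesssim\lambda$. Consequently,

$$F\lesssim H,\qquad H(\ell(t))\asymp H(m),\qquad H^{q-1}\lesssim H(m)^{q-1}/W_\ell.$$

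By (2.7), $\int F(x,t)H(x)^{q-1}dx\asymp P_1$. Hence (2.9) and Lemma 2.2 give

$$\iint|u|^2H^{q-1}\gtrsim P_1,\qquad\iint|u|^rH^{q-r/2}\lesssim\lambda^\delta P_1.$$

By (2.14), $P_1\lesssim\lambda^{\delta/\theta}\|If\|_p^p$. On the other hand, (2.8) and (2.13) give $\|f\|_p^p\lesssim\lambda^{n(1-q)}P_1$. Therefore $\gamma(p)\le n(1/p-1/2)$.

*The lower bound.* Here we follow the idea of Fefferman [10]. Take a configuration of volume $O(L^n\kappa(L))$ with intercepts in $[0,L)^n$. Apply the inverse of (2.12), with $\tau=0$ and $J_0=J$, and round the velocities to integers. We obtain lines $m+tk_m$, $m\in[L]$, with $|k_m|\lesssim L$, whose tubes over $J$ have a union of volume $O(L^n\kappa(L))$.

Keep only those $m$ which belong to $a\mathbb Z^n$, where $a$ is a large fixed integer, and let $f=\sum\phi_{(m,k_m)}\in X_{CL}$. Since $\phi(0)>0$ and $\phi$ decreases rapidly, $|f|\gtrsim1$ on a ball of fixed radius about each such $m$. Hence $\|f\|_p^p\gtrsim L^n$.

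Form $F$ with coefficient $1$ on these lines. Let $U_j$ be the union of their tubes of radius $2^j$, and put $U_{-1}=\emptyset$. Then

$$|U_j|\lesssim2^{jn}L^n\kappa(L),\qquad\int_{U_j\setminus U_{j-1}}F\lesssim2^{-j(d-n)}L^n.$$

By (2.8) and Hölder's inequality,

$$\|If\|_p^p\lesssim\sum_{j\ge0}2^{j(n-dq)}L^n\kappa(L)^{1-q}\lesssim L^n\kappa(L)^{1-q}.$$

Thus $\Lambda_p(CL)\gtrsim\kappa(L)^{-(1/p-1/2)}$. The remaining assertions follow from Lemma 2.3. ∎

**Remark 2.1.** Let $u_k=\sum_ma_{(m,k)}S_t\phi_{(m,k)}$ be the part of $u=If$ obtained with the frequency cutoff $\hat\phi(\xi-k)^2$. By (2.5) and Cauchy's inequality, $\sum_k|u_k|^2\lesssim F$ on $R^n\times J$. Hence, if $\beta=0$, (2.20) gives

$$\Big\|\Big(\sum_k|u_k|^2\Big)^{1/2}\Big\|_{L^p(R^n\times J)}\lesssim\lambda^\delta\|u\|_{L^p(R^n\times J)},\qquad0<p<2,\quad f\in X_\lambda.$$

For comparison, the exponents conjugate to those in the reverse square function conjecture, cf. [5], are only $2(n+1)/(n+2)\le p\le2$.

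From now on $1\le p<\infty$ and $1/p+1/p'=1$. Let $\Pi_\lambda$ be the Fourier multiplier $\chi(\xi/\lambda)$, where $\chi$ is real and smooth, equals $1$ for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. Write $\|f\|_{s,p}=\|(1-\Delta)^{s/2}f\|_p$. For $s>0$, the inequalities of Jackson and Bernstein read

$$\|f-\Pi_\lambda f\|_p\lesssim\lambda^{-s}\|f\|_{s,p},\qquad\|g\|_{s,p}\lesssim\lambda^s\|g\|_p\quad(g\in X_\lambda).\tag{2.21}$$

**Corollary 2.1.** *Fix $1\le p<2$. The Kakeya conjecture holds in $R^{n+1}$ if and only if, for every $s>0$,*

$$\|f\|_{-s,p}\lesssim\|If\|_p\qquad\text{for all Schwartz functions }f.\tag{2.22}$$

**Proof.** Let $f_0=\Pi_1f$ and $f_j=(\Pi_{2^j}-\Pi_{2^{j-1}})f$ for $j\ge1$. The cutoffs commute with $S_t$ and are uniformly bounded on $L^p$. Hence

$$\|f_j\|_{-s,p}\lesssim2^{-js}\|f_j\|_p\lesssim2^{-js}\Lambda_p(2^{j+1})\|If\|_p.$$

If $\gamma(p)=0$ we may sum over $j$. Conversely, (2.21) and (2.22) give $\Lambda_p(\lambda)\lesssim\lambda^s$. Now apply Theorem 2.1. ∎

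### Linear and nonlinear algorithms

Define the local smoothing constant and its exponent by

$$\Sigma_p(\lambda)=\sup_{0\ne g\in X_\lambda}\frac{\|Ig\|_{p'}}{\|g\|_{p'}},\qquad\sigma(p)=\limsup_{\lambda\to\infty}\frac{\log\Sigma_p(\lambda)}{\log\lambda}.$$

For their relation to the restriction problem see Rogers [16].

For $t\in J$, the kernel of $S_t\Pi_\lambda$ is uniformly bounded and decreases rapidly for $|x|\ge C\lambda$. Its $L^1$ norm is therefore $O(\lambda^n)$. Interpolation with $L^2$ gives

$$\Sigma_p(\lambda)\lesssim\lambda^{n|1-2/p|}.\tag{2.23}$$

**Theorem 2.2.** *Let $1\le p<\infty$, $s>0$ and $K=\{f\in X:\|f\|_{s,p}\le1\}$. For all $\epsilon>0$ and $\lambda\ge1$,*

$$\min\{\lambda^{-s},\epsilon\Lambda_p(\lambda)\}\lesssim E(\epsilon)\lesssim\lambda^{-s}+\epsilon\Lambda_p(2\lambda),\tag{2.24}$$

$$\min\{\lambda^{-s},\epsilon\Sigma_p(\lambda)\}\lesssim E_{lin}(\epsilon)\lesssim\lambda^{-s}+\epsilon\Sigma_p(2\lambda).\tag{2.25}$$

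*Consequently,*

$$\liminf_{\epsilon\to0}\frac{\log E(\epsilon)}{\log\epsilon}=\frac{s}{s+\gamma(p)},\qquad\liminf_{\epsilon\to0}\frac{\log E_{lin}(\epsilon)}{\log\epsilon}=\frac{s}{s+\sigma(p)}.\tag{2.26}$$

The lower bound in (2.25) rests on the following lemma. We average over translations, as is done for projections onto invariant subspaces [17], and then over Galilean transformations and dilations.

**Lemma 2.5.** *There is a constant $c_0>0$ with the following property. Let $B$ be a sesquilinear form on $Y\times X$ such that $|B(y,g)|\le M\|y\|_p\|g\|_{p'}$ and*

$$\big|B(If,f)-\|f\|_2^2\big|\le c_0\|f\|_p\|f\|_{p'},\qquad f\in X_\lambda.$$

*Then $\Sigma_p(\lambda)\lesssim M$.*

**Proof.** Let $\mathfrak M$ be a translation invariant mean on the bounded functions on $R^n$, and let $\tau_z$ denote translation by $z$. For $w\in L^p(J)$ and $f,g\in X$, put

$$B_w(f,g)=\mathfrak M_z\,B(w\,I\tau_zf,\ \tau_zg).$$

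This form is translation invariant, and

$$|B_w(f,g)|\le M\|w\|_p\,\sup_{t\in J}\|S_tf\|_p\,\|g\|_{p'}.$$

Translation of a Schwartz function is continuous in the norms on the right. We may therefore integrate translates to obtain

$$B_w(h*f,g)=B_w(f,\tilde h*g),\qquad h\in X,\quad\tilde h(x)=\overline{h(-x)}.$$

Fix $0\ne\psi_0\in X_1$, and let $\psi(x)=\lambda^n\psi_0(\lambda x)$. Then $\|\psi\|_1\asymp1$ and $\|\psi\|_2^2\asymp\|\psi\|_p\|\psi\|_{p'}\asymp\lambda^n$. There is a $\nu\in L^{p'}(J)$ with

$$B_w(\psi,\psi)=\|\psi\|_2^2\int_Jw\bar\nu\,dt.$$

Taking $w=1$, we see that $\int_J|\nu|\ge1/2$, provided $c_0$ is small.

Write $f^v=e^{iv\cdot x}f$. Taking Fourier transforms shows that

$$\int\psi*\widetilde{f^v}*g^v\,dv=(2\pi)^n\langle g,f\rangle\psi,$$

where the integrand has compact support in $v$. Hence

$$\int B_w(\psi*f^v,\psi*g^v)\,dv=(2\pi)^n\langle f,g\rangle\|\psi\|_2^2\int_Jw\bar\nu\,dt.\tag{2.27}$$

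Let $b_0=(T+1)/T$ and $g\in X_{b_0\lambda}$, and let $y=\sum w_jIf_j$ be a finite sum. Add the identities (2.27) for the pairs $(w_j,f_j)$. The right side becomes $(2\pi)^n\|\psi\|_2^2\langle y,\nu Ig\rangle$. On the left, the integrand vanishes unless $|v|\lesssim\lambda$. By (2.4), $\|\sum w_jI(f_j^v)\|_p=\|y\|_p$, so the integrand is at most $M\|\psi\|_1^2\|y\|_p\|g\|_{p'}$. Thus

$$|\langle y,\nu Ig\rangle|\lesssim M\|y\|_p\|g\|_{p'}.$$

These sums $y$ are dense in $Y$. Indeed, if $h\in L^{p'}$ annihilates them, then for almost every $t$ the function $h(\cdot,t)$ annihilates $S_tf$ for all $f$ in a countable subset of $X$ which is dense in the Schwartz space. Hence $h=0$. We conclude that

$$\|\nu Ig\|_{p'}\lesssim M\|g\|_{p'},\qquad g\in X_{b_0\lambda}.$$

It remains to remove $\nu$. Given $g\in X_\lambda$, apply the last inequality to $g(\sqrt b\,x)$, where $1/b_0\le b\le b_0$. If $p'<\infty$, the result is

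$$\int_J|\nu(t)|^{p'}\|S_{bt}g\|_{p'}^{p'}dt\lesssim M^{p'}\|g\|_{p'}^{p'}.$$

For each $t\in J$ the points $bt$ cover $J$. Integrating in $b$ and using $\|\nu\|_{p'}\ge1/2$, we get $\|Ig\|_{p'}\lesssim M\|g\|_{p'}$.

If $p'=\infty$, choose $t\in J$ such that $|\nu(t)|\ge1/4$ and $|\nu(t)|\,\|S_{bt}g\|_\infty\lesssim M\|g\|_\infty$ for all rational $b$ in the interval. Continuity in $b$ gives the same conclusion. ∎

**Proof of Theorem 2.2.** The linear algorithm

$$A_\lambda y=\int_JS_{-t}\Pi_\lambda y(\cdot,t)\,dt$$

satisfies $A_\lambda If=\Pi_\lambda f$ and $\langle A_\lambda y,g\rangle=\langle y,I\Pi_\lambda g\rangle$ for Schwartz $g$. Hence $\|A_\lambda\|\lesssim\Sigma_p(2\lambda)$. With (2.21) this gives the upper bound in (2.25). It also shows that

$$\Lambda_p(\lambda)\lesssim\Sigma_p(2\lambda).\tag{2.28}$$

Now let $A$ be any linear algorithm with $e=E(A,\epsilon)<\infty$. Taking $f=0$ in (1.1) gives $\|A\|\le e/\epsilon$. Taking $y=If$ and using (2.21) gives

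$$\|f-AIf\|_p\le Ce\lambda^s\|f\|_p,\qquad f\in X_\lambda.$$

Either $Ce\lambda^s>c_0$, or Lemma 2.5 applies to $B(y,g)=\langle Ay,g\rangle$ and yields $\Sigma_p(\lambda)\lesssim e/\epsilon$. This proves (2.25).

For the upper bound in (2.24), let $Ay$ be any element of $K$ with $\|IAy-y\|_p\le\epsilon$, or zero if there is none. For $f,y$ as in (1.1), the difference $h=f-Ay$ belongs to $2K$ and satisfies $\|Ih\|_p\le2\epsilon$. Therefore

$$\|h\|_p\le\|h-\Pi_\lambda h\|_p+\Lambda_p(2\lambda)\|I\Pi_\lambda h\|_p\lesssim\lambda^{-s}+\epsilon\Lambda_p(2\lambda).$$

For the lower bound, choose $f\in X_\lambda$ with $\|f\|_p\ge\frac12\Lambda_p(\lambda)\|If\|_p$. Normalize it so that $\|f\|_p=\min\{c\lambda^{-s},\epsilon\Lambda_p(\lambda)/2\}$. For small $c$, both $f$ and $-f$ belong to $K$ and are compatible with the data $y=0$. As in [14], every algorithm then has error at least $\|f\|_p$.

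Finally, the upper bound in (2.24), with $\lambda=\epsilon^{-1/(s+\gamma(p)+\delta)}$, gives one inequality in the first formula of (2.26). For the other, take $0<\delta<s$ and $\lambda_j\to\infty$ with $\Lambda_p(\lambda_j)\ge\lambda_j^{\gamma(p)-\delta}$, and use the lower bound at $\epsilon_j=\lambda_j^{-s-\gamma(p)+\delta}$. The second formula follows from (2.25) in the same way. ∎

### Examples

In the first three examples $K$ is as in Theorem 2.2, and $\epsilon\to0$. We will use the dispersive inequality $\|S_tg\|_{a'}\lesssim\|g\|_a$, which holds for $1\le a\le2$ and $|t|\asymp1$.

**Example 2.1.** Let $n$ be arbitrary and $1\le p<2$. Put $\psi(x)=\psi_0(\lambda x)$ with $0\ne\psi_0\in X_1$, and let $g=S_{-t_0}\psi$, where $t_0$ is the midpoint of $J$. Then $\|g\|_{p'}\lesssim\lambda^{-n/p}$. By scaling, the times $|t-t_0|\le\lambda^{-2}/2$ alone give $\|Ig\|_{p'}\gtrsim\lambda^{-(n+2)/p'}$. This well-known focusing example, and the monotonicity of $\Sigma_p$, show that

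$$\Sigma_p(\lambda)\gtrsim\lambda^{\sigma_0},\qquad\sigma_0=\max\Big\{0,\ n-\frac{2(n+1)}{p'}\Big\}.\tag{2.29}$$

Theorems 2.1 and 2.2 now give

$$E(\epsilon)\le\epsilon^{\,s/(s+n(1/p-1/2))-o(1)},\qquad E_{lin}(\epsilon)\gtrsim\epsilon^{\,s/(s+\sigma_0)}.$$

We have $n(1/p-1/2)<\sigma_0$ precisely when $p<2(n+2)/(n+4)$. In this range nonlinear algorithms are better by a power of $\epsilon$, in every dimension and with no hypothesis on Besicovitch sets. For $p=1$ the bounds (2.23) and (2.29) agree, and so

$$E_{lin}(\epsilon)\asymp\epsilon^{\,s/(s+n)}.$$

**Example 2.2.** Let $n=1$ or $2$, so that $\beta=0$ by [9], [21]. For all $1\le p<2$ and $s>0$, Theorem 2.1 and (2.24) give

$$E(\epsilon)=\epsilon^{1-o(1)},\qquad E(\epsilon)/\epsilon\to\infty.$$

By (2.29), linear algorithms lose a power of $\epsilon$ for $p<4/3$ when $n=1$, and for $p<3/2$ when $n=2$.

The exponent of the linear error can also be found. The local smoothing inequality

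$$\|Ig\|_{p'}\lesssim\|g\|_{a,p'},\qquad\frac{2(n+1)}n<p'<\infty,\quad a>n-\frac{2(n+1)}{p'},$$

is proved for $n=1$ in [16], and for $n=2$ in the recent preprint [15]. Interpolating it with the case $p'=2$, we obtain $\sigma(p)=\sigma_0$, and hence

$$E_{lin}(\epsilon)=\epsilon^{\,s/(s+\sigma_0)+o(1)}.$$

This last formula is the only place where we use these two results.

**Example 2.3.** Let $n$ be arbitrary and $2\le p<\infty$. For $f(x)=\psi_0(\lambda x)$ we have $\|f\|_p\asymp\lambda^{-n/p}$ and $\|If\|_p\lesssim\lambda^{-n/p'}$. Together with (2.23) and (2.28), this gives

$$\Lambda_p(\lambda)\asymp\Sigma_p(\lambda)\asymp\lambda^{n(1-2/p)}.$$

Thus

$$E(\epsilon)\asymp E_{lin}(\epsilon)\asymp\epsilon^{\,s/(s+n(1-2/p))},$$

and for $p\ge2$ linear algorithms are optimal up to a constant.

**Example 2.4.** We finish with the problem dual to prediction in $L^1$. A wave which is initially zero, and obeys $i\partial_tu+\frac12\Delta u=ih$ with a force $h$ acting during $J$, has at time zero the value $g=\int_JS_{-t}h(\cdot,t)\,dt$. For bounded $h$ this means that

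$$\langle f,g\rangle=\langle If,h\rangle\qquad\text{for all Schwartz functions }f.\tag{2.30}$$

Let $C^s$, $0<s<1$, be the Banach space of bounded Hölder functions of order $s$. We claim that *the Kakeya conjecture holds in $R^{n+1}$ if and only if, for every such $s$, each $g\in C^s$ is produced by some $h\in L^\infty(R^n\times J)$.*

If the conjecture holds, Corollary 2.1 gives

$$|\langle f,g\rangle|\lesssim\|f\|_{-s/2,1}\|g\|_{C^s}\lesssim\|If\|_1\|g\|_{C^s}.$$

The Hahn–Banach theorem supplies a solution of (2.30) with $\|h\|_\infty\lesssim\|g\|_{C^s}$.

Conversely, suppose that (2.30) is always solvable. The uniform boundedness principle gives $|\langle f,g\rangle|\lesssim\|If\|_1\|g\|_{C^s}$. Since $\|\Pi_\lambda g\|_{C^s}\lesssim\lambda^s\|g\|_\infty$, every $f\in X_\lambda$ satisfies

$$\|f\|_1=\sup_{\|g\|_\infty\le1}|\langle f,\Pi_\lambda g\rangle|\lesssim\lambda^s\|If\|_1.$$

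Hence $\gamma(1)=0$, and $\beta=0$ by Theorem 2.1.

In particular, bounded forces exist when $n=1,2$. However, for no $n\ge1$ and no $0<s<1$ can they be given by a bounded linear operator $U:C^s\to L^\infty(R^n\times J)$. Otherwise Lemma 2.5, applied with $p=1$ to $B(y,g)=\langle y,U\Pi_\lambda g\rangle$, would give $\lambda^n\asymp\Sigma_1(\lambda)\lesssim\lambda^s$. Bourgain and Brezis [3] found the same combination, bounded solutions without a bounded linear solution operator, for the divergence equation.
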